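# The sharp phase transition for spiked eigenvectors under missing observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Missing entries can push a spiked sample eigenvalue into the bulk. We determine when the corresponding principal component is lost to every method. The data are Gaussian, $p/n\to c$, and each entry is observed with probability $\theta$. The covariance matrix $\Sigma$ has finitely many spikes, a general bulk spectrum $H$, and unknown, uniformly distributed eigenvectors. We prove that the best squared inner product with a spiked eigenvector that an estimator can guarantee equals that of ordinary PCA on complete data with covariance $\Sigma+\delta_*I$, where $\delta_*$ solves an explicit scalar equation. In particular, the threshold for a spike $\alpha$ is $c\int(t+\delta_*)^2(\alpha-t)^{-2}H(dt)=1$. An iterative imputation method comes arbitrarily close to the bound in polynomial time. As an application, we show that zero filling is suboptimal unless $H$ is a point mass.

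## 1. Introduction

Principal component analysis (PCA) is often the first method applied to a data set with many variables, and such data sets are seldom complete. If a fixed fraction of the entries is missing and the dimension is large, almost no sample is fully observed. The gaps can be filled with zeros or predicted from the observed entries. Prediction uses the correlations between variables, but these cannot be estimated consistently when the dimension $p$ is comparable to the sample size $n$. It is therefore unclear how much prediction can gain, and how much of the loss is unavoidable.

The spiked model of Johnstone [14] is the standard setting for such questions. With complete data, a sample eigenvalue leaves the bulk, and its eigenvector becomes informative, only above a critical spike size [2, 3, 20]. Bai and Yao [1] found the critical size for a general bulk spectrum $H$.

With missing data, exact results mainly concern the zero-filled sample covariance matrix. For uncorrelated noise its phase transition is described in [10, 13]. Li, Pan, Yin and Zhou [16] analyzed its spectrum for a general population. Cheng, Li, Yin and Zhang [7] obtained the limits and fluctuations of its spiked eigenvalues and eigenvectors for block-diagonal populations, and observed that missingness can turn a spike into a non-spike. These results describe one particular matrix, and leave open whether the spike has disappeared from the data. Iterative imputation is studied in [28], which gives error bounds but no exact threshold.

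Optimality among all estimators has been established for white noise [19] and for known noise covariance [27], and has been studied for fully observed, rotationally invariant noise [4, 6]. None of this covers an unknown bulk under missingness. Once the unknown covariance is averaged out, the masked noise is not Gaussian, not independent across samples, and not rotationally invariant.

Our goal is to find the exact limit in this setting, for a fixed number of spikes. Zero filling acts like adding white noise of variance $\delta_0=\frac{1-\theta}{\theta}\int tH(dt)$. We show that the best possible procedure acts like adding white noise of variance $\delta_*$, and that $\delta_*<\delta_0$ unless $H$ is a point mass. Some of the spikes lost by zero filling can thus be recovered, and we identify exactly which.

Several tools are borrowed. The iteration is of the divergence-free type of orthogonal message passing [17], proposed for matrix recovery in [26]; see [11] for universality of such iterations. The entropy comparison in Lemma 5.6 is the area argument of coding theory [18]. Estimation of an entire high-rank matrix is studied in [12, 25, 29], and our lemmas on the bulk are close in spirit to that work.

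The new step is the passage from the bulk to a single eigenvector. Bulk results hold in normalized Frobenius norm, and their error terms could hide a whole spike. We avoid this by integrating by parts in the spike while holding the data fixed. The resulting identity applies the score of the noise only to vectors that are independent of the noise, and for such vectors a Frobenius approximation is enough.

Section 2 gives the assumptions and main results, and Section 3 applies them to zero filling. The proofs are in Section 4, and the lemmas they use are in Section 5.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_q$ the $L^q$ norm, and $\circ$ the Hadamard product. $W$ denotes a $p\times n$ standard Gaussian matrix independent of everything else. The *dilation* of a $p\times n$ matrix $A$ is
$$\mathcal A=n^{-1/2}\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$
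We regard $\mathbb R^p$ and $\mathbb R^n$ as the two blocks of $\mathbb R^{p+n}$, and write $\tau_1,\tau_2$ for the normalized traces over these blocks.

## 2. Model assumptions and main results

Given a $p\times p$ covariance matrix $\Sigma$, let $X$ have $n$ independent $N(0,\Sigma)$ columns. We observe $\mathcal O=(D,D\circ X)$.

- **Assumption a:** $c_n=p/n\to c\in(0,\infty)$.
- **Assumption b:** The entries of $D$ are independent $\mathrm{Ber}(\theta)$ variables, independent of $(\Sigma,X)$, with $0<\theta<1$.
- **Assumption c:** The law of $\Sigma$ is invariant under orthogonal conjugation. Its empirical spectral distribution (ESD) converges in probability to a law $H$ whose support has endpoints $0<t_-\le t_+<\infty$. Also $\Sigma\succeq t_-I$, and $\sup_n\mathbb E\|\Sigma\|^q<\infty$ for all $q$.
- **Assumption d:** For a fixed $N$, the $N$ largest eigenvalues of $\Sigma$ converge in probability to $\alpha_1>\dots>\alpha_N>t_+$, and the next one converges to $t_+$.

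Let $u_1,\dots,u_N$ be the spiked unit eigenvectors. The basic example is the *factor model*
$$\Sigma=O\Lambda O^T+\sum_{k=1}^N\beta_ka_ka_k^T,\qquad \frac1{\beta_k}=\int\frac{H(dt)}{\alpha_k-t}.\tag{2.1}$$
Here $\Lambda$ is any deterministic diagonal matrix with entries in $[t_-,t_+]$ and ESD tending to $H$. The Haar matrix $O$ and the vectors $a_k\sim N(0,I_p/p)$ are independent. By [5], this model satisfies Assumption d, and $\langle u_k,a_k\rangle^2$ converges in probability to a constant $\pi_k>0$.

For $\delta\ge0$, let $F_\delta$ be the limiting ESD of the sample covariance matrix of $X+\sqrt\delta W$. Let $\underline F_\delta=(1-c)I_{[0,\infty)}+cF_\delta$, and let $m_\delta,\underline m_\delta$ be the two Stieltjes transforms. For $\alpha>t_+$, put
$$\psi_\delta(w)=w\Big[1+c\int\frac{t+\delta}{w-t-\delta}H(dt)\Big],\qquad \Delta_\delta(\alpha)=\psi_\delta'(\alpha+\delta)=1-c\int\frac{(t+\delta)^2}{(\alpha-t)^2}H(dt),$$
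$$\omega_\delta(\alpha)=\frac{\Delta_\delta(\alpha)_+}{\Delta_\delta(\alpha)_++c(\alpha+\delta)\int(t+\delta)(\alpha-t)^{-2}H(dt)}.\tag{2.2}$$
When $\Delta_\delta(\alpha)>0$, this equals $w\psi_\delta'(w)/\psi_\delta(w)$ at $w=\alpha+\delta$. It is the usual limiting squared inner product for complete data with covariance $\Sigma+\delta I$. Finally, define
$$\gamma_\delta(x)=\frac{1-c-2cx\operatorname{Re}m_\delta(x)}{x},\qquad J(\delta)=\int_{(0,\infty)}x\gamma_\delta(x)^2F_\delta(dx).$$
The function $\gamma_\delta$ is the Ledoit–Péché shrinker for the inverse covariance matrix [15].

We now describe the imputation method. Let $\kappa=(1-\theta)/\theta$ and $\bar t=\int tH(dt)$, and set
$$L_\delta(h)=\int h\,dF_\delta+c\iint x\,\frac{h(x)-h(y)}{x-y}F_\delta(dx)F_\delta(dy),$$
$$\frac1{J_j(\delta)}=\min\Big\{\int xh^2dF_\delta:\ h\text{ a polynomial},\ \deg h\le j,\ L_\delta(h)=1\Big\}.$$
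Start from $\delta_0=\kappa\bar t$ and $Y_0=\theta^{-1}D\circ X$. At step $\ell\ge0$, let $h_\ell$ be the minimizer defining $J_{\ell+1}(\delta_\ell)$, let $S_\ell=Y_\ell Y_\ell^T/n$, and put
$$\hat X_\ell=Y_\ell-h_\ell(S_\ell)Y_\ell,\qquad Y_{\ell+1}=\hat X_\ell+\theta^{-1}D\circ(X-\hat X_\ell),\qquad \delta_{\ell+1}=\kappa\Big[\frac1{J_{\ell+1}(\delta_\ell)}-\delta_\ell\Big].\tag{2.3}$$
Each step uses only $\mathcal O$, $c$, $\theta$ and finitely many moments of $H$.

**Proposition 2.1.** *The map $\delta\mapsto\delta J(\delta)$ is a continuous increasing bijection from $[0,\infty)$ to $[0,1)$. Hence there is a unique $\delta_*$ with*
$$\delta_*J(\delta_*)=1-\theta.\tag{2.4}$$
*Moreover, $\delta_\ell\to\delta_*$.*

Our main theorem bounds every estimator, whatever its computational cost.

**Theorem 2.2.** *Consider the factor model (2.1) under Assumptions a and b. For every $k\le N$ and every unit vector $\hat u=\hat u(\mathcal O)$,*
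$$\limsup_{n\to\infty}\mathbb E\langle\hat u,u_k\rangle^2\le\omega_{\delta_*}(\alpha_k).$$
*The estimator may depend on $\Lambda$, $\theta$ and $\beta_1,\dots,\beta_N$.*

The next theorem shows that the bound is sharp.

**Theorem 2.3.** *For every $k\le N$ and $\varepsilon>0$ there is a unit vector $\hat u(\mathcal O)$ such that, under Assumptions a–d,*
$$\liminf_{n\to\infty}\mathbb E\langle\hat u,u_k\rangle^2\ge\omega_{\delta_*}(\alpha_k)-\varepsilon.$$
*The estimator depends on the model only through $c,\theta,H,\alpha_1,\dots,\alpha_N$. It is computed by a bounded number of matrix products and two eigendecompositions.*

**Remark 2.4.** Thus $\omega_{\delta_*}(\alpha_k)$ is the exact Bayes optimum in the factor model, and the best value that can be guaranteed under Assumptions a–d. It is positive if and only if
$$c\int\frac{(t+\delta_*)^2}{(\alpha_k-t)^2}H(dt)<1.$$

**Remark 2.5.** Unlike [7], we assume Gaussian data and a common observation probability, and our eigenvectors are delocalized. The theorems concern estimation of $u_k$. They make no claim about testing for the presence of a spike.

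## 3. Application

We compare the optimum with zero-filled PCA, which uses $S_0$. Write $\alpha_c(\delta)=\inf\{\alpha>t_+:\Delta_\delta(\alpha)>0\}$.

**Theorem 3.1.** *Under Assumptions a–d, let $\Pi$ project on the leading $o(p)$ eigenvectors of $S_0$. Then $\limsup_n\mathbb E\|\Pi u_k\|^2\le\omega_{\delta_0}(\alpha_k)$. If $H$ is a point mass, then $\delta_*=\delta_0$. Otherwise $\delta_*<\delta_0$, and:*

1. *$\omega_{\delta_*}(\alpha)>\omega_{\delta_0}(\alpha)$ whenever $\omega_{\delta_*}(\alpha)>0$;*
2. *$\alpha_c(\delta_*)<\alpha_c(\delta_0)$ whenever $\alpha_c(\delta_0)>t_+$.*

*Proof.* Let $x_+$ be the right edge of $F_{\delta_0}$. By Lemma 5.5(i), the leading $o(p)$ eigenvalues of $S_0$ exceed $x_+-\eta$ with probability tending to one. Apply Lemmas 5.5(ii) and 5.2 and let $\eta\to0$ to get the first claim.

Lemma 5.1 gives $\int x\gamma_\delta\,dF_\delta=L_\delta(1)=1$. By Cauchy–Schwarz, $J(\delta)\ge1/(\bar t+\delta)$, with equality only if $\gamma_\delta$ is constant. In that case $L_\delta(x)=\int x^2dF_\delta/\int x\,dF_\delta$, that is,
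$$(1+c)(\bar t+\delta)^2=\int(t+\delta)^2H(dt)+c(\bar t+\delta)^2.$$
This forces $H$ to be a point mass. Conversely, for a point mass the two bounds in Lemma 5.1(iii) coincide. Since $\delta_0/(\bar t+\delta_0)=1-\theta$, Proposition 2.1 gives the comparison of $\delta_*$ and $\delta_0$. Claims 1 and 2 follow from (2.2), because $\Delta_\delta$ is strictly decreasing in $\delta$. ∎

*Example 1.* If $H$ is the point mass at $1$, the threshold is $1+\sqrt c/\theta$, the known value for zero filling [10, 13].

*Example 2.* Let $H$ put mass $\varrho<\min(1,1/c)$ at $1$ and the rest at $t_-$. If $1-\theta<(1-\varrho)(1-c\varrho)$, then $\delta_*\to0$ as $t_-\to0$, whereas $\delta_0\to\kappa\varrho$. For $c=1/2$ and $\varrho=1/10$, losing 85% of the entries costs nothing in this limit.

To see this, let $\sigma=t_-+\delta$ be small. By Weyl's inequality, $F_\delta$ has mass $1-\varrho$ on $[0,C\sigma]$ and the rest on $[1/C,\infty)$. Regressing the weak coordinates on the strong ones shows that $\int_{[0,C\sigma]}x\,dF_\delta\le\sigma(1-\varrho)(1-c\varrho)$. A smooth $h$ equal to $1$ on the first interval and $0$ on the second has $L_\delta(h)=(1-\varrho)(1-c\varrho)+O(\sigma)$. By Lemma 5.1(i) and Cauchy–Schwarz, $\sigma J(\delta)\ge(1-\varrho)(1-c\varrho)-O(\sigma)$. Now use (2.4).

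## 4. Proof of theoretical results

We use the following facts from [22].

- The function $\underline m_\delta$ extends continuously to $\mathbb R\setminus\{0\}$. On $(0,\infty)$, the law $F_\delta$ has density $\operatorname{Im}\underline m_\delta/(c\pi)$, which is analytic where positive.
- For $z\in\mathbb C^+$, $w_\delta(z)=-1/\underline m_\delta(z)$ is the unique root of $\psi_\delta(w)=z$ in $\mathbb C^+$.
- If $\Delta_\delta(\alpha)>0$, then $\psi_\delta(\alpha+\delta)$ lies outside the support of $F_\delta$, and $w_\delta$ equals $\alpha+\delta$ there.

### 4.1 Proof of Proposition 2.1

Put $\sigma=t_-+\delta$. We show that $\sigma J(\delta)$ is nondecreasing. Since $\delta/\sigma$ is strictly increasing, the first assertion then follows from Lemma 5.1(iii). By continuity in $c$, we may assume $c\ne1$.

For $s>0$, define real functions $\zeta,\rho$ by
$$B=\zeta-i\pi\rho=-2s\,\underline m_\delta(s^2)-\frac{1-c}{s}.$$
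Then $\zeta(s)=s\gamma_\delta(s^2)$ and $\rho(s)=2csF_\delta'(s^2)$. Extend $\rho$ evenly and $\zeta$ oddly. For bounded $\delta$, the support of $\rho$ stays in a compact set avoiding $0$. We have
$$2cJ=\int\zeta^2\rho,\qquad \zeta=\frac{|1-c|}s+\tilde\rho,\qquad \tilde\rho(s)=\mathrm{p.v.}\!\int\frac{\rho(y)}{s-y}dy.$$
Symmetrization gives $\int s^{-1}\rho\tilde\rho=-\frac12(\int\rho/s)^2=0$. Together with the identity $\int\rho\tilde\rho^2=\frac{\pi^2}3\int\rho^3$, valid for $\rho\in L^3$ [24], this yields
$$2cJ(\delta)=\frac{\pi^2}3\int\rho^3ds+(1-c)^2\int\frac{\rho}{s^2}ds.\tag{4.1}$$

Consider the second integral. For $c<1$ it equals $\frac{2c}{1-c}\int(t+\delta)^{-1}H(dt)$. For $c>1$ it equals $2y$, where $y=\underline m_\delta(0)$ solves $c\int\frac{(t+\delta)y}{1+(t+\delta)y}H(dt)=1$. In both cases its product with $\sigma$ is nondecreasing, because $(t+\delta)/\sigma$ is nonincreasing.

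For the first integral we derive a transport equation. Any root $w\in\mathbb C^+$ of $\psi_\delta(w)=s^2$ satisfies $c\int(t+\delta)^2|w-t-\delta|^{-2}H(dt)=1$, by taking imaginary parts. So $w$ is bounded and $\operatorname{Re}\psi_\delta'(w)>0$. The root therefore continues to nearby $z\in\mathbb C^+$, and equals $w_\delta(s^2)$.

By the implicit function theorem, $\{(s,\delta):\rho>0\}$ is open and $w$ is smooth on it. Each set $\{\rho\ge\eta\}$ with $\eta>0$ is closed, since $\operatorname{Im}w$ is locally bounded below on it and a limit of such roots is a root. Thus $\rho$ is jointly continuous.

Differentiating $s^2=(1-c)w+cw^2\int(w-\delta-t)^{-1}H(dt)$ with $w-\delta$ fixed gives $(\partial_\delta+\frac12B\partial_s)w=1$. Hence $(\partial_\delta+\frac12B\partial_s)B=-(1-c)^2/(2s^3)$, whose imaginary part is
$$\partial_\delta\rho+\tfrac12\partial_s(\zeta\rho)=0\quad\text{on }\{\rho>0\}.$$
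Lemma 5.1(i) gives $\partial_s\zeta\le1/\sigma$ on this set. Therefore
$$\frac d{d\delta}\int(\rho-\eta)_+^3=-\frac12\int(\rho-\eta)_+^2(2\rho+\eta)\,\partial_s\zeta\ge-\frac1\sigma\int\rho^3.$$
Integrating in $\delta$ and letting $\eta\to0$ shows that $\sigma\int\rho^3$ is nondecreasing. By (4.1), so is $\sigma J$.

It remains to prove $\delta_\ell\to\delta_*$. The map $T(\delta)=\kappa[1/J(\delta)-\delta]$ is nondecreasing, by Lemma 5.1(ii) and Stam's inequality $1/I(U+V)\ge1/I(U)+1/I(V)$ for the Fisher informations of independent vectors [9]. By (2.4), $T(\delta)-\delta$ has the sign of $\delta_*-\delta$.

All $\delta_\ell$ lie in $[\kappa t_-,\delta_0]$, where $J_j\to J$ uniformly by Dini's theorem. So $\delta_{\ell+1}=T(\delta_\ell)+o(1)$. It follows that $\limsup\delta_\ell\le T(\limsup\delta_\ell)$, and hence $\limsup\delta_\ell\le\delta_*$. The lower limit is treated in the same way. ∎

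### 4.2 Proof of Theorem 2.2

Fix $k$ and drop it from $\alpha_k,\beta_k,a_k,u_k$. We may write
$$X=X^\circ+\sqrt{\beta n}\,ab^T,\qquad b\sim N(0,I_n/n),$$
where $X^\circ,a,b$ are independent. The covariance $\Sigma-\beta aa^T$ of $X^\circ$ satisfies Assumption c. Let $Y_\ell^\circ$ be the iterates (2.3) computed from $X^\circ$ with the same mask. All limits below are taken as $n\to\infty$ and then $\ell\to\infty$.

**Step 1: integration by parts in the spike.** Given $D$, let $p^\circ$ be the density of the observed entries of $X^\circ$. Let $G$ be the $p\times n$ matrix equal to $-\nabla\log p^\circ(D\circ X^\circ)$ at observed positions and zero elsewhere. Given $D$, the joint density of $a$, $b$ and $y=D\circ X$ is proportional to
$$\exp\big(-p\|a\|^2/2-n\|b\|^2/2\big)\;p^\circ\big(y-\sqrt{\beta n}\,D\circ ab^T\big).$$
Its logarithmic gradients in $a$ and $b$ are $-pz_1$ and $-nz_2$, where
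$$z_1=a-c_n^{-1}\sqrt\beta\,\mathcal Gb,\qquad z_2=b-\sqrt\beta\,\mathcal Ga.$$
The density $p^\circ$ is a Gaussian convolution, so it is smooth and $G$ has all moments. Let $\varphi$ be a vector field that is polynomial in $(a,b)$, with $\mathcal O$-measurable coefficients having all moments. Integration by parts with $\mathcal O$ held fixed gives
$$\mathbb E\langle z_1,\varphi\rangle=p^{-1}\mathbb E\operatorname{div}_a\varphi,\qquad \mathbb E\langle z_2,\varphi\rangle=n^{-1}\mathbb E\operatorname{div}_b\varphi.\tag{4.2}$$

Let $\mu_1,\mu_2$ be the symmetric laws on $\mathbb R$ whose squares have laws $F_{\delta_*}$ and $\underline F_{\delta_*}$. Away from $0$ we have $\mu_2=c\mu_1$. Put $f_*(s)=s\gamma_{\delta_*}(s^2)$, with $f_*(0)=0$. For an odd polynomial $f$, define $z_i^f$ by replacing $\mathcal G$ with $f(\mathcal Y_\ell^\circ)$ in $z_i$.

The matrix $\mathcal G-f(\mathcal Y_\ell^\circ)$ is independent of $(a,b)$. Its mean square action on $a$ and $b$ is therefore given by its Frobenius norm, and Lemma 5.6 yields
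$$\limsup_\ell\limsup_n\mathbb E\|z_i-z_i^f\|^2\le C\|f-f_*\|^2_{L^2(\mu_1)}.\tag{4.3}$$
The right side can be made arbitrarily small.

**Step 2: the limiting Hilbert space.** In $\mathbb H=L^2(\mu_1)\oplus L^2(\mu_2)$, let $\mathbf a=(1,0)$ and $\mathbf b=(0,1)$, and let $\mathbf Y^\circ$ be multiplication by $s$. Put
$$\mathbf Y=\mathbf Y^\circ+\sqrt\beta(\mathbf a\mathbf b^T+\mathbf b\mathbf a^T),\qquad \mathbf z_1=(1,-c^{-1}\sqrt\beta f_*),\qquad \mathbf z_2=(-\sqrt\beta f_*,1).$$
Polynomials in $\mathbf Y$ applied to $\mathbf a,\mathbf b$ span the same space as polynomials in $\mathbf Y^\circ$ applied to them. This space is dense in $\mathbb H$.

Consider the vectors $P(\mathcal Y_\ell)x$, with $P$ a polynomial and $x\in\{a,b,z_1^f,z_2^f\}$. By Lemma 5.5(iii) and concentration of bilinear forms in $a,b$, their expected inner products converge to their counterparts in $\mathbb H$. The limiting spectral measures have compact support, so the same holds for bounded continuous $P$.

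Since $\mathcal Y_\ell$ is $\mathcal O$-measurable, we may apply (4.2) to $\varphi=P(\mathcal Y_\ell)a$ and $\varphi=P(\mathcal Y_\ell)b$. Passing to the limit with (4.3) and Lemma 5.5(i), we get
$$\langle\mathbf z_1,P(\mathbf Y)\mathbf a\rangle=\int P\,d\mu_1,\qquad \langle\mathbf z_2,P(\mathbf Y)\mathbf b\rangle=\int P\,d\mu_2,$$
$$\langle\mathbf z_1,P(\mathbf Y)\mathbf b\rangle=\langle\mathbf z_2,P(\mathbf Y)\mathbf a\rangle=0.\tag{4.4}$$
These identities extend from polynomials to bounded Borel functions.

**Step 3: the scores generate the bulk part of $\mathbf a$.** Let $\mu_{aa}(A)=\langle\mathbf a,1_A(\mathbf Y)\mathbf a\rangle$ and $\mu_{ab}(A)=\langle\mathbf b,1_A(\mathbf Y)\mathbf a\rangle$. The even moments of $\mu_{ab}$ vanish, so $\mu_{ab}(\{0\})=0$. Take the Lebesgue decompositions of $\mu_{aa}$ with respect to $\mu_1$ and of $\mu_{ab}$ with respect to $\mu_2$. They provide symmetric Borel sets $A$, with $\mu_1(A)$ arbitrarily close to $1$, and bounded functions $q_1,q_2$ such that
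$$1_A\,\mu_{aa}=q_1\mu_1,\qquad 1_A\,\mu_{ab}=q_2\mu_2.$$
Then
$$1_A(\mathbf Y)\mathbf a=q_1(\mathbf Y)\mathbf z_1+q_2(\mathbf Y)\mathbf z_2,\tag{4.5}$$
because by (4.4) both sides have the same inner product with every $P(\mathbf Y)\mathbf a$ and $P(\mathbf Y)\mathbf b$.

Fix $\eta>0$. Let $\nu$ be the symmetric law whose square has the law $\nu_{\delta_*,\alpha}$ of Lemma 5.2. By that lemma we can choose $A$ with $\nu(A^c)<\omega_{\delta_*}(\alpha)+\eta$. Approximate $1_A,q_1,q_2$, in $L^2$ of the relevant spectral measures, by bounded continuous functions $\chi,Q_1,Q_2$, with $\chi$ even. Define
$$R=\chi(\mathcal Y_\ell)a-Q_1(\mathcal Y_\ell)z_1-Q_2(\mathcal Y_\ell)z_2.$$
For close enough approximations, (4.3), (4.5), Step 2 and Lemma 5.5(ii) give
$$\limsup_\ell\limsup_n\mathbb E\|R\|^2\le\eta,\qquad \limsup_\ell\limsup_n\mathbb E\|(I-\chi(\mathcal Y_\ell))u\|^2\le\omega_{\delta_*}(\alpha)+\eta.\tag{4.6}$$

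**Step 4: conclusion.** Let $v=\chi(\mathcal Y_\ell)\hat u$. This is a bounded $\mathcal O$-measurable vector, and it lies in $\mathbb R^p$ because $\chi$ is even. Apply (4.2) to $\varphi=\langle v,a\rangle Q_i(\mathcal Y_\ell)\hat u$, whose divergences are bounded. We obtain
$$\mathbb E\langle v,a\rangle^2=\mathbb E\langle\hat u,\chi(\mathcal Y_\ell)a\rangle\langle v,a\rangle=\mathbb E\langle\hat u,R\rangle\langle v,a\rangle+O(1/p).$$
By Cauchy–Schwarz and (4.6), the iterated upper limit of $\mathbb E\langle v,a\rangle^2$ is at most $\eta$.

We now pass from $a$ to $u$. The pair $(\Sigma,a)$ is jointly orthogonally invariant. So, given $\Sigma$, the law of $a$ is invariant under the reflection $I-2uu^T$. Given $\Sigma$, the data are also independent of $a$. Split $a$ into its parts along and orthogonal to $u$. The cross term then has mean zero, and
$$\mathbb E\langle v,a\rangle^2\ge\mathbb E\langle v,u\rangle^2\langle u,a\rangle^2=\pi_k\,\mathbb E\langle v,u\rangle^2+o(1).$$
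Finally, $\langle\hat u,u\rangle=\langle v,u\rangle+\langle\hat u,(I-\chi(\mathcal Y_\ell))u\rangle$. By (4.6),
$$\limsup_n\|\langle\hat u,u\rangle\|_2\le\sqrt{\eta/\pi_k}+\sqrt{\omega_{\delta_*}(\alpha)+\eta}.$$
Letting $\eta\to0$ completes the proof. ∎

### 4.3 Proof of Theorem 2.3

We may assume $\Delta_{\delta_*}(\alpha_k)>0$. Set aside a fraction $\eta$ of the columns, and run (2.3) on the others with ratio $c/(1-\eta)$. By Lemma 5.1(iii) and Proposition 2.1, $\delta_*$ is continuous in $c$. So for small $\eta$ and large $\ell$, the value $\omega_{\delta_\ell}(\alpha_k)$ for the new ratio is positive and within $\varepsilon/2$ of the target.

Choose an open interval around $\psi_{\delta_\ell}(\alpha_k+\delta_\ell)$ whose closure avoids the support of $F_{\delta_\ell}$. Let $\Pi$ be the corresponding spectral projection of $S_\ell$. Lemmas 5.2 and 5.5 give
$$\operatorname{rank}\Pi=o_p(p),\qquad \liminf_n\mathbb E\|\Pi u_k\|^2\ge\omega_{\delta_*}(\alpha_k)-\varepsilon/2.\tag{4.7}$$

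The reserved columns are used to locate $\Pi u_k$. By Assumption d, there is a polynomial $q(x)=\sum_{j\le K}q_jx^j$ with $\|q(\Sigma)-u_ku_k^T\|\le\varepsilon/4$ with probability tending to one. Split the reserved columns into $K$ equal groups. Let $S^{(j)}$ be the sample covariance matrix of $\theta^{-1}D\circ X$ in group $j$, and put
$$\hat\Sigma_j=S^{(j)}-(1-\theta)\operatorname{diag}S^{(j)}.$$
Given $\Sigma$, this matrix has mean $\Sigma$, and the columns are independent with sub-Gaussian norm at most $C\|\Sigma\|^{1/2}$. Bernstein's inequality and a net argument [23] give $\|\hat\Sigma_j\|=O_p(1)$. They also give $\|A(\hat\Sigma_j-\Sigma)A'\|=o_p(1)$ whenever $A,A'$ have norm $O_p(1)$ and rank $o_p(p)$, and are independent of group $j$ given $\Sigma$. Therefore
$$\Pi(\hat\Sigma_1\cdots\hat\Sigma_j-\Sigma^j)\Pi=\sum_{i\le j}\Pi\hat\Sigma_1\cdots\hat\Sigma_{i-1}(\hat\Sigma_i-\Sigma)\Sigma^{j-i}\Pi$$
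has norm $o_p(1)$.

Let $\hat u$ maximize $v^T\big(\sum_jq_j\hat\Sigma_1\cdots\hat\Sigma_j\big)v$ over unit vectors $v$ in the range of $\Pi$. If $\Pi=0$, choose $\hat u$ arbitrarily. On that range the objective is uniformly within $\varepsilon/4+o_p(1)$ of $\langle v,u_k\rangle^2$. Hence $\langle\hat u,u_k\rangle^2\ge\|\Pi u_k\|^2-\varepsilon/2-o_p(1)$, and (4.7) finishes the proof. ∎

## 5. Some lemmas

Assumptions a–c hold throughout this section. The first two lemmas concern complete data.

**Lemma 5.1.** *Let $\delta\ge0$ and $\sigma=t_-+\delta$.*

*(i) On $(0,\infty)$, $\gamma_\delta$ agrees $F_\delta$-a.e. with a nonincreasing function with values in $[0,1/\sigma]$. For smooth $h$, $L_\delta(h)=\int x\gamma_\delta h\,dF_\delta$.*

*(ii) The Fisher information of the law of $X+\sqrt\delta W$, divided by $np$, converges to $J(\delta)$.*

*(iii) $J$ is continuous in $(c,\delta)$, $J_j\uparrow J$, and $1/(\bar t+\delta)=J_0\le J\le1/\sigma$.*

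*Proof.* Put $Y=X+\sqrt\delta W$, $T=\Sigma+\delta I$ and $S=YY^T/n$. The negative logarithmic gradient of the density of $Y$ is $\mathbb E[T^{-1}\mid Y]Y$. The function
$$S\mapsto\log\mathbb E_T\big[(\det T)^{-n/2}\exp(-n\operatorname{tr}(T^{-1}S)/2)\big]$$
is convex and conjugation invariant. Its gradient, $-\frac n2\mathbb E[T^{-1}\mid Y]$, is therefore a nondecreasing function of $S$. Thus $\mathbb E[T^{-1}\mid Y]=g_n(S)$ for a random nonincreasing $g_n$ with values in $[0,1/\sigma]$.

For a polynomial $h$, Wick's formula shows that $p^{-1}\operatorname{tr}(T^{-1}Sh(S))$ converges in $L^2$ to a constant. By Gaussian integration by parts, its mean is $(np)^{-1}\mathbb E\operatorname{div}_Y(h(S)Y)$. In terms of the eigenvalues of $S$,
$$\operatorname{div}_Y(h(S)Y)=n\sum_ih(\lambda_i)+\sum_{i,j}\lambda_i\frac{h(\lambda_i)-h(\lambda_j)}{\lambda_i-\lambda_j}+\sum_i\lambda_ih'(\lambda_i).$$
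So the constant is $L_\delta(h)$. Conditioning on $Y$ gives $p^{-1}\sum_i\lambda_ig_n(\lambda_i)h(\lambda_i)\to L_\delta(h)$ in $L^2$.

Pass to a subsequence on which these limits and the moments of the ESD converge almost surely. The measure $xF_\delta(dx)$ has no atoms. So any Helly limit $g$ of $g_n$ satisfies $\int xgh\,dF_\delta=L_\delta(h)$ for all polynomials, and hence for all smooth $h$.

Take $h$ supported where the density of $F_\delta$ is positive. Symmetrizing the double integral gives
$$L_\delta(h)=\int h(x)\Big[1+c\,\mathrm{p.v.}\!\int\frac{x+y}{x-y}F_\delta(dy)\Big]F_\delta(dx)=\int x\gamma_\delta h\,dF_\delta.$$
Thus $g=\gamma_\delta$ almost everywhere, proving (i). It also follows that $p^{-1}\sum_i\lambda_ig_n(\lambda_i)^2\to J(\delta)$ in probability. This quantity is at most $\sigma^{-2}p^{-1}\operatorname{tr}S$, so its mean converges, proving (ii).

The same Helly argument along a convergent sequence of pairs $(c,\delta)$ proves continuity. By (i), $J_j$ is the squared norm of the projection of $\gamma_\delta$ on polynomials of degree at most $j$ in $L^2(xF_\delta)$, so $J_j\uparrow J$. Finally, $J\le\sigma^{-1}L_\delta(1)=1/\sigma$. ∎

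Let $\nu_{\delta,\alpha}$ be the law with Stieltjes transform $-1/[z(1+(\alpha+\delta)\underline m_\delta(z))]$. By [21], it is the limiting spectral measure of the matrix $S$ above at a unit eigenvector of $\Sigma$ whose eigenvalue tends to $\alpha$.

**Lemma 5.2.** *For $\alpha>t_+$, the law $\nu_{\delta,\alpha}$ is the sum of a mass $\omega_\delta(\alpha)$ at $\psi_\delta(\alpha+\delta)$ and a measure absolutely continuous with respect to $F_\delta$.*

*Proof.* Put $w_0=\alpha+\delta$. Near a real $x\ne0$ with $w_\delta(x)\ne w_0$, the transform extends continuously, and its imaginary part is a bounded multiple of $\operatorname{Im}\underline m_\delta$.

If $w_\delta(x)=w_0$, then $x=\psi_\delta(w_0)>0$, and the mass at $x$ is
$$\lim_{z\to x}\frac{(x-z)w_\delta(z)}{z(w_0-w_\delta(z))}=\frac{w_0\psi_\delta'(w_0)}{\psi_\delta(w_0)}.$$
This case occurs if $\Delta_\delta(\alpha)>0$. It cannot occur if $\Delta_\delta(\alpha)<0$, since masses are nonnegative.

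If $c>1$, then $F_\delta$ has an atom at $0$. If $c\le1$, then $\underline m_\delta(z)\to\infty$ as $z\uparrow0$, so $\nu_{\delta,\alpha}$ has no atom there. ∎

We next analyze the iteration. A *base family* is a finite family of random $(p+n)\times(p+n)$ matrices, independent of $D$, with these properties:

- It contains the two block projections and is closed under transposition.
- Its joint law is invariant under conjugation by $O(p)\times O(n)$.
- Its norms are bounded in every $L^q$, and the normalized traces of its words converge in probability to constants.

Put $\xi_e=D_e/\theta-1$ for $e=(i,j)$, so that $\xi_e$ has mean zero and variance $\kappa$. Let $\Xi$ be the symmetric matrix with off-diagonal blocks $\xi,\xi^T$ and zero diagonal blocks. A *masked polynomial* is built from base matrices by a fixed sequence of linear combinations, products, and Hadamard products with $\Xi$.

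**Lemma 5.3.** *Let $P$ be a masked polynomial.*

*(i) $\|P_{ii}\|_q\le C_q$, and $\|P_{ij}\|_q\le C_qn^{-1/2}$ for $i\ne j$.*

*(ii) $\|P_{ii}-\tau_r(P)\|_q\to0$ for $i$ in block $r$.*

*(iii) Let $\Phi$ be independent of $D$ and invariant jointly with the base family, with trace norm bounded in every $L^q$. Then $\mathbb E\operatorname{tr}(\Phi P)$ is a linear combination of finitely many terms $\mathbb E[\operatorname{tr}(\Phi w_0)\prod_{j\ge1}n^{-1}\operatorname{tr}w_j]$, where the $w_j$ are words in the base matrices. The coefficients are bounded in $n$, and do not depend on the law of $\Phi$ or of the base family.*

*Proof.* An entry of $P$ is a sum over paths of products of base entries, weighted by bounded products of mask variables. A product of $L$ base entries has $2L$ index slots. Let $\mathfrak e$ pair the two slots of each entry. The Weingarten formula [8], applied to $O(p)$ and $O(n)$, gives the expectation of the product as
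$$\sum_{\mathfrak p,\mathfrak q}\mathrm{Wg}(\mathfrak p,\mathfrak q)\,\mathbb E\operatorname{tr}_{\mathfrak q},\qquad \mathrm{Wg}(\mathfrak p,\mathfrak q)=O(n^{|\mathfrak p\vee\mathfrak q|-2L}).$$
Here $\mathfrak p,\mathfrak q$ are pairings of the slots that respect the two blocks, $\mathfrak p$ pairs only equal indices, and $|\cdot|$ counts the classes of a partition. The factor $\operatorname{tr}_{\mathfrak q}$ is a product of $|\mathfrak q\vee\mathfrak e|$ traces of words.

Any three pairings satisfy
$$|\mathfrak p\vee\mathfrak q|+|\mathfrak p\vee\mathfrak r|\le L+|\mathfrak p\vee\mathfrak q\vee\mathfrak r|.\tag{5.1}$$
Indeed, the classes on the left are the vertices of a graph with one edge per pair of $\mathfrak p$ and with $|\mathfrak p\vee\mathfrak q\vee\mathfrak r|$ components. By (5.1), the sum over $\mathfrak q$ is $O(n^{|\mathfrak p\vee\mathfrak e|-L})$.

(i) The moment $\mathbb EP_{ij}^{2q}$ involves $2q$ paths. Given $\mathfrak p$, follow alternately its pairs and the pairs of slots that share a summation index. This produces some number $d$ of free indices, and a matching of the $4q$ end slots. Let $\mathfrak c$ consist of this matching and the summation pairs, so that $|\mathfrak p\vee\mathfrak c|=d+2q$. By (5.1), the contribution of $\mathfrak p$ is
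$$O(n^{d+|\mathfrak p\vee\mathfrak e|-L})=O(n^{|\mathfrak p\vee\mathfrak c\vee\mathfrak e|-2q}).\tag{5.2}$$
Each class of $\mathfrak p\vee\mathfrak c\vee\mathfrak e$ contains at least one path. If $i\ne j$, the two ends of a path cannot be matched, so each class contains at least two. This proves (i).

(ii) Compare $\mathbb EP_{ii}^2$ with $\mathbb EP_{ii}P_{i'i'}$, where $i'\ne i$ is in the same block. By (5.2), pairings that connect the two paths contribute $O(1/n)$. So do labelings in which a free index coincides with another one or with $i$ or $i'$. In the remaining terms the two paths use disjoint mask variables, and the two expectations agree. Hence $\|P_{ii}-P_{i'i'}\|_2\to0$. Average over $i'$ and interpolate with (i).

(iii) There is now one closed path, so $|\mathfrak c\vee\mathfrak e|=1$. Sum over $\mathfrak p$ and the indices first. Two applications of (5.1) bound the coefficient of $\mathbb E\operatorname{tr}_{\mathfrak q}$ by
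$$C\max_{\mathfrak p}n^{|\mathfrak p\vee\mathfrak q|+|\mathfrak p\vee\mathfrak c|-2L}\le Cn^{|\mathfrak q\vee\mathfrak c|-L}\le Cn^{1-|\mathfrak q\vee\mathfrak e|}.$$
This normalizes every trace except the one containing $\Phi$. ∎

Since $\xi_e$ takes two values, every variable can be written as $V=\mathbb E_eV+\xi_e\partial_eV$, where neither $\mathbb E_eV$ nor $\partial_eV$ depends on $\xi_e$. Call a $p\times n$ matrix $r$ *self-avoiding* if its dilation is a masked polynomial and $\|\partial_er_e\|_2\to0$.

**Lemma 5.4.** *Let $r^1,\dots,r^m$ be self-avoiding, with $(np)^{-1}\sum_er_e^sr_e^t\to C_{st}$ in probability for constants $C_{st}$. Let $\mathcal N^s$ be the dilation of $\xi\circ r^s$. For every word $P$ in the base matrices and the $\mathcal N^s$, and $e=(i,j)$,*
$$\sqrt n\,\partial_eP_{ij}-\sum_t\sum_{P=P'\mathcal N^tP''}r_e^t\,\tau_1(P')\tau_2(P'')\to0\quad\text{in }L^2.\tag{5.3}$$
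*The normalized traces of these words converge in every $L^q$. The limits are those obtained by replacing the vectors $(\xi_er_e^s)_{s\le m}$ with i.i.d. $N(0,\kappa C)$ vectors independent of the base family.*

*Proof.* Call $V$ *local* to a bounded index set $A$ if it has bounded degree in $\xi$ and is unchanged by relabeling the row and column indices outside $A$. Parseval's identity gives $\sum_f\|\partial_fV\|_2^2\le C\|V\|_2^2$. By exchangeability, if $f$ has $d\in\{1,2\}$ endpoints outside $A$, then
$$\|\partial_fV\|_2\le Cn^{-d/2}\|V\|_2.\tag{5.4}$$
If $V$ is bounded in all $L^q$, interpolation gives $\partial_fV\to0$ in all $L^q$. Also, fixing the value of one mask variable increases an $L^q$ norm by at most a constant factor.

The discrete product rule gives $\partial_eP=\sum P'(\partial_e\mathcal N^t)P''$, with $\xi_e$ fixed at one value in $P'$ and at the other in $P''$. The entry of $\partial_e(\xi\circ r^t)$ at $e$ is $r_e^t+o(1)$. By Lemma 5.3 and (5.4), it produces the sum in (5.3) up to $o(1)$. The other entries produce the remainder
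$$R=\sum_t\sum_{P=P'\mathcal N^tP''}\ \sum_{f=(k,l)\ne e}\xi_f\,(\partial_er_f^t)\,c_f,\qquad c_f=P'_{ik}P''_{lj}+P'_{il}P''_{kj}.$$
The variable $R$ is local to $\{i,j\}$. It is bounded in all $L^q$, because $\sqrt n\,\partial_eP_{ij}$ and the terms already treated are.

Expand one factor of $\mathbb ER^2$. There are $O(n^d)$ positions $f$ with $d$ endpoints outside $\{i,j\}$. For each of them, Lemma 5.3(i) and (5.4) give
$$\|c_f\|_q=O(n^{-d/2}),\qquad\|\partial_e\mathbb E_fr_f^t\|_2=O(n^{-d/2}),\qquad\|\partial_e(r_f^t-\mathbb E_fr_f^t)\|_2=o(n^{-d/2}).$$
We may therefore replace $r_f^t$ by $\mathbb E_fr_f^t$. When $d=1$ we may also drop $P'_{il}P''_{kj}$, which is $O(1/n)$.

Integrating $\xi_f$ turns the summand into $\kappa\,\mathbb E[(\partial_e\mathbb E_fr_f^t)\,\partial_f(c_fR)]$. Before $\xi_e$ is fixed, each remaining factor of $c_fR$ is local to a set that omits an endpoint of $f$. So $\|\partial_f(c_fR)\|_2=o(n^{-d/2})$. Summing over $f$ gives $\mathbb ER^2\to0$, which is (5.3).

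Now let $V$ be local to the empty set and bounded in all $L^q$. Self-avoidance and (5.4) give
$$\mathbb E[V\xi_er_e^s\sqrt nP_{ij}]=\kappa\,\mathbb E[Vr_e^s\sqrt n\,\partial_eP_{ij}]+o(1).$$
Averaging over $e$ and using (5.3), we get $\mathbb E[VU]\to0$, where
$$U=\tau_1(P\mathcal N^s)-\kappa\sum_t\sum_{P=P'\mathcal N^tP''}C_{st}\,\tau_1(P')\tau_2(P'').$$
Taking $V=U$ shows that $U\to0$ in $L^2$. With cyclicity and transposition, this recursion determines all limiting traces by induction on the number of letters $\mathcal N^s$. Gaussian matrices satisfy the same recursion by integration by parts. Lemma 5.3(i) gives convergence in every $L^q$. ∎

**Lemma 5.5.** *Fix $\ell$.*

*(i) For any base family containing $\mathcal X$, normalized traces of words in the base matrices and $\mathcal Y_\ell$ have the same limits as when $Y_\ell$ is replaced by $X+\sqrt{\delta_\ell}W$. Moreover, $\mathbb E(X-\hat X_\ell)_e^2\to\delta_{\ell+1}/\kappa$, and deleting entry $e$ from the data changes $(\hat X_\ell)_e$ by $o(1)$ in $L^2$.*

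*(ii) Under Assumption d, $\mathbb E\,u_k^Th(S_\ell)u_k\to\int h\,d\nu_{\delta_\ell,\alpha_k}$ for polynomial or bounded continuous $h$.*

*(iii) In the setting of Section 4.2, let $x,y\in\{a,b\}$, and let $P$ be a noncommutative polynomial. Then $\mathbb E\langle x,P(\mathcal Y_\ell^\circ,\mathcal Y_\ell)y\rangle$ has the same limit as when $(Y_\ell^\circ,Y_\ell)$ is replaced by $(X^\circ+\sqrt{\delta_\ell}W,\ X+\sqrt{\delta_\ell}W)$.*

*Proof.* (i) We have $Y_\ell=X+\xi\circ r_\ell$, with $r_0=X$ and $r_{\ell+1}=X-\hat X_\ell$. We show by induction that $r_\ell$ is self-avoiding and that $\kappa\|r_\ell\|_F^2/(np)\to\delta_\ell$. This is clear for $\ell=0$.

Given the claim at step $\ell$, Lemma 5.4 gives the statement on traces. Since $\sum_{i=0}^{2j}\tau_1(\mathcal Y_\ell^i)\tau_2(\mathcal Y_\ell^{2j-i})\to L_{\delta_\ell}(x^j)$, formula (5.3) yields
$$\partial_e(r_{\ell+1})_e=(r_\ell)_e\,[L_{\delta_\ell}(h_\ell)-1]+o(1)=o(1).$$
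Evaluating in the Gaussian model,
$$\frac{\|r_{\ell+1}\|_F^2}{np}\to\delta_\ell-2\delta_\ell L_{\delta_\ell}(h_\ell)+\int xh_\ell^2\,dF_{\delta_\ell}=\frac{\delta_{\ell+1}}\kappa.$$
This closes the induction, and exchangeability of the entries gives (i). The same induction applies jointly to two runs that share a mask. Their noises are then replaced by a correlated Gaussian pair.

(ii) and (iii). For polynomials, both quantities have the form $\mathbb E\operatorname{tr}(\Phi Q)$, with $Q$ a masked polynomial and $\Phi=u_ku_k^T$ or $\Phi=yx^T$. We compare with a model in which the spike has multiplicity $m=\lfloor\varepsilon p\rfloor$.

- For (ii), take an orthogonally invariant covariance matrix with $m$ eigenvalues equal to $\alpha_k$, and the others in $[t_-,t_+]$ with ESD tending to $H$. Let $m\Phi^\varepsilon$ project on the $\alpha_k$-eigenspace.
- For (iii), take independent copies $(a^{(i)},b^{(i)})_{i\le m}$ of $(a,b)$. Replace $ab^T$ by $\sum_ia^{(i)}b^{(i)T}$, and put $\Phi^\varepsilon=m^{-1}\sum_iy^{(i)}x^{(i)T}$.

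In the new model, run each iteration with the polynomials of its own limiting population spectrum, and call the result $Q^\varepsilon$. The coefficients of these polynomials are continuous at $\varepsilon=0$.

For an ordinary word $w$ in the data matrices and Gaussian noise matrices, $\operatorname{tr}(\Phi^\varepsilon w)$ and $n^{-1}\operatorname{tr}w$ converge to constants in every $L^q$. As $\varepsilon\to0$, these constants tend to their values in the original model. In case (ii), Wick's formula shows that they are polynomials in $\alpha_k$ and the moments of the population spectrum. In case (iii), expand in $(a^{(1)},b^{(1)})$. This gives products of bilinear forms, which concentrate at normalized traces or at zero. The other copies form a matrix of bounded norm and rank at most $m$, so they change these traces by $O(\varepsilon)$.

Lemma 5.3(iii) now gives
$$\lim_{\varepsilon\to0}\limsup_n\big|\mathbb E\operatorname{tr}(\Phi Q)-\mathbb E\operatorname{tr}(\Phi^\varepsilon Q^\varepsilon)\big|=0.$$
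For fixed $\varepsilon$, the matrix $m\Phi^\varepsilon$ can be included in the base family. So (i) evaluates $\lim_n\mathbb E\operatorname{tr}(\Phi^\varepsilon Q^\varepsilon)$ with Gaussian noises. By induction on $\ell$, the variances and the covariance of these noises are continuous at $\varepsilon=0$. There the two runs coincide, and all these quantities equal $\delta_\ell$.

Letting $\varepsilon\to0$ proves both claims for polynomials. Since $\nu_{\delta_\ell,\alpha_k}$ has compact support, (ii) extends to bounded continuous $h$. ∎

The last lemma identifies the score of the incomplete data.

**Lemma 5.6.** *Let $G$ be the negative logarithmic gradient of the density of the observed entries of $X$ given $D$, padded with zeros. For every polynomial $h$,*
$$\limsup_\ell\limsup_n\frac{\mathbb E\|G-h(S_\ell)Y_\ell\|_F^2}{np}\le\int x(h-\gamma_{\delta_*})^2dF_{\delta_*}.$$

*Proof.* Let $\pi_e$ be the conditional law of $X_e$ given the data with entry $e$ deleted. Let $M_e$ be its mean, $V_n(\theta)$ its expected variance, and $E_n(\theta)$ its expected differential entropy. Put $V(\theta)=\theta\delta_*(\theta)/(1-\theta)$. By Lemma 5.5(i) and Proposition 2.1, $\limsup_nV_n\le V$. Since $\Sigma\succeq t_-I$, the entry $X_e$ contains an independent $N(0,t_-)$ summand. Therefore
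$$\tfrac12\log(2\pi\mathrm e\,t_-)\le E_n(\theta)\le\tfrac12\log(2\pi\mathrm eV_n(\theta))\le C.\tag{5.5}$$

Reveal the entries of $X$ at independent uniform times. The chain rule shows that $\int_0^1E_n\,d\theta$ is the entropy of $X$ divided by $np$. By de Bruijn's identity [9], the derivative in $\delta$ of the entropy of $X+\sqrt\delta W$ is half its Fisher information. Per entry, that information lies between $1/(C+\delta)$ and $1/(t_-+\delta)$. Lemma 5.1(ii) and dominated convergence give
$$\int_0^1E_n\,d\theta\to\frac12\log(2\pi\mathrm e)+\frac12\int_0^\infty\Big[\frac1{1+\delta}-J(\delta)\Big]d\delta.\tag{5.6}$$
For $\theta$ uniform on $(0,1)$, the variable $\delta_*(\theta)$ has distribution function $\delta J(\delta)$, by (2.4). Since $\int_0^1\log\frac\theta{1-\theta}d\theta=0$,
$$\int_0^1\log V\,d\theta=\int_0^\infty\frac{1_{\{\delta>1\}}-\delta J(\delta)}\delta\,d\delta=\int_0^\infty\Big[\frac1{1+\delta}-J(\delta)\Big]d\delta.$$
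So the limit in (5.6) is exactly the integral of the upper bound $\frac12\log(2\pi\mathrm eV)$. By (5.5), $E_n$ converges to this function in $L^1$. Each $E_n$ is nonincreasing and $V$ is continuous, so the convergence holds at every $\theta\in(0,1)$.

It follows that $V_n\to V$, and that the expected relative entropy of $\pi_e$ with respect to $N(M_e,V)$ tends to zero. By orthogonality and Lemma 5.5(i),
$$\lim_n\mathbb E\big((\hat X_\ell)_e-M_e\big)^2=(\delta_{\ell+1}-\delta_*)/\kappa.\tag{5.7}$$

By Pinsker's inequality, the characteristic function of the centered law $\pi_e$ converges in probability to $\exp(-Vs^2/2)$. Its modulus is at most $\exp(-t_-s^2/2)$. By Fourier inversion, the density and its derivative converge uniformly, in probability.

Now $G_e=-D_e(\log\pi_e)'(X_e)$. Its fourth moment is bounded, because it is a conditional expectation of the score of the Gaussian summand. Hence
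$$G_e-D_e(X_e-M_e)/V\to0\quad\text{in }L^2.\tag{5.8}$$

By (2.3), $h_\ell(S_\ell)Y_\ell=\hat X_{\ell-1}-\hat X_\ell+\theta^{-1}D\circ(X-\hat X_{\ell-1})$. Also $\theta/V=J(\delta_*)$. So (5.7) and (5.8) give
$$\lim_\ell\limsup_n\frac{\mathbb E\|G-J(\delta_*)h_\ell(S_\ell)Y_\ell\|_F^2}{np}=0.$$
For $\ell+1\ge\deg h$, minimality of $h_\ell$ gives $\int xh_\ell h\,dF_{\delta_\ell}=L_{\delta_\ell}(h)/J_{\ell+1}(\delta_\ell)$. Therefore
$$\int x\big(J(\delta_*)h_\ell-h\big)^2dF_{\delta_\ell}\to J(\delta_*)-2L_{\delta_*}(h)+\int xh^2dF_{\delta_*}=\int x(h-\gamma_{\delta_*})^2dF_{\delta_*}.$$
Lemma 5.5(i) and the triangle inequality complete the proof. ∎
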